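# One Bit of Memory Suffices to Match the Global Optimum in Imitation Learning with a Value-Based Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A value-based prior lets an apprentice combine a mentor's demonstrations with a rough model of the mentor's rewards. Syed and Schapire showed that alternating maximization converges to a stationary point of the resulting log posterior, and asked whether it always finds the global optimum. We show that it does once a single action is added to the model, whose meaning is "act optimally from now on". The output is a policy for the original environment that uses one bit of memory. On every instance, and for every weight on the prior, its log posterior after $k$ cycles is at least the global maximum over Markov policies minus $O(1/k)$. The bound is independent of the numbers of states and actions, and polylogarithmic in the weight. The construction also gives polynomial-time algorithms for infinite horizons and aggregated states. The bit cannot be removed: with Markov output, it is NP-hard to improve by any constant factor on the guarantee obtained by ignoring the prior.

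## 1 Introduction

An apprentice learning a task often has two imperfect sources of information. Demonstrations show the desired behavior, but they are scarce. A hand-built reward function covers every state, but may be wrong. The designer of a dialog system, for instance, may have a few transcripts, along with the belief that callers prefer short conversations.

Syed and Schapire [19] combine the two sources by maximizing

$$L(\pi)=\log P(\mathcal D\mid \pi)+\alpha V(\pi),$$

where $\mathcal D$ is the set of demonstrations and $V$ is the value in a *modeling MDP*. Their algorithm optimizes the policy at one time step after another. Their main theorem states that it converges to a stationary point of $L$. The proof assumes that every update lands in the interior of the policy space, and gives no rate. They leave global optimality and the infinite horizon open.

A stationary point can be very poor. Let $\Delta$ be the range of the total reward. The maximum likelihood policy, which ignores the prior, is always within $\alpha\Delta$ of the optimum. We will see that alternating maximization can lose almost all of $\alpha\Delta$. So can every polynomial-time algorithm that returns a Markov policy, unless P = NP.

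Our main result is that one bit of memory removes this obstacle. We let the apprentice switch, at a random time, to an optimal policy of the modeling MDP, and the bit records whether the switch has happened. Given $m$ demonstrations with horizon $H$, after $k$ cycles of alternating maximization we obtain a policy $\sigma$ with

$$L(\sigma)\ \ge\ \max_{\pi\text{ Markov}}L(\pi)-O\!\left(\frac{mH^3\,(1+\log(m+\alpha\Delta))^2}{k}\right).$$

No assumption is made about the mentor, the coverage of the data, the size of $\alpha$, or the location of the iterates.

After discussing earlier work and fixing notation, we present the algorithm and its analysis in Section 4. Section 5 determines what can be guaranteed without the bit.

## 2 Related Work

We know of no later improvement of the convergence theorem of [19]. General analyses of nonconvex block methods, such as those of Xu and Yin [21] and Lyu and Li [16], give convergence or rates for suitably stabilized updates, but still conclude only stationarity. Agarwal *et al* [1] and Bhandari and Russo [6] prove global guarantees for policy gradient methods, with the value as the target. Tiapkin *et al* [20] penalize divergence from a cloned policy along the learner's own trajectories, which keeps dynamic programming available. In $L$, the penalty is weighted by the fixed counts in the data.

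The closest technique is geometric programming [8], which exploits the fact that a polynomial with nonnegative coefficients is convex in the logarithms of its variables. Cubuktepe *et al* [9] apply it to parametric MDPs, relaxing the constraint that probabilities sum to one. They then change the objective to force the sums back to one, and obtain feasible or locally optimal solutions. Deshmukh *et al* [10] use logarithmic coordinates to write policy objectives as differences of convex functions. We use the same coordinates, and the same relaxation as [9]. Our observation is that, when costs are measured by optimality gaps, the missing probability can be *executed* at no cost. The relaxation then needs no rounding. Evading hardness by enlarging the hypothesis class goes back to Pitt and Valiant [17].

Our rate proof follows the pattern used for convex block descent [14] and for Sinkhorn's algorithm [2, 11].

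## 3 Problem Formulation

The modeling MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, horizon $H\ge1$, rewards $R(s)$, initial distribution $p^0$, and transition probabilities $\theta$. A *node* is a pair $x=(s,t)$ with $0\le t\le H$, and *layer* $t$ is the set of nodes with time $t$. We write $\theta_{xay}$ for the probability of moving from node $x$ to node $y$ under action $a$. The available actions may depend on the node. Let $\Delta>0$ be the difference between the largest and smallest total reward among trajectories that some policy generates with positive probability.

The data set $\mathcal D$ contains $m\ge1$ trajectories. Let $K_{xa}$ count the occurrences of action $a$ at node $x$, and let $n=\sum_{x,a}K_{xa}=m(H+1)$. A pair $(x,a)$ is *demonstrated* if $K_{xa}>0$.

For any policy $\sigma$, possibly with memory, let $V(\sigma)$ be its expected total reward. Let $P(\mathcal D\mid\sigma)$ be the product, over the demonstrations, of the probability that $\sigma$ plays the recorded actions when shown the recorded states. This is the likelihood of the data, up to a factor that does not depend on $\sigma$. For $\alpha>0$, the unnormalized log posterior is

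$$L(\sigma)=\log P(\mathcal D\mid\sigma)+\alpha V(\sigma).$$

For a Markov policy $\pi=(\pi_{xa})$ the first term is $\ell(\pi)=\sum_{x,a}K_{xa}\log\pi_{xa}$, with $0\log0=0$, and we recover the objective of [19]. Our benchmark is

$$L^*=\max_{\pi\text{ Markov}}L(\pi).$$

Finally, let $V^*_x$ and $Q^*_{xa}$ be the optimal value functions of the modeling MDP, and $V^*$ its optimal value. Fix a deterministic policy $\pi^*$ that is greedy for $Q^*$ at every node.

## 4 Algorithm and Analysis

A *partial policy* is a vector $q\ge0$ with $\sum_aq_{xa}\le1$ for every $x$. It defines a *switching policy* $\sigma_q$, which keeps one bit, initially unset. While the bit is unset, $\sigma_q$ plays $a$ at $x$ with probability $q_{xa}$. With the remaining probability it sets the bit, and follows $\pi^*$ at this step and all later ones.

Let $d_x(q)$ be the probability of arriving at $x$ with the bit unset. Define

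$$c_{xa}=\alpha(V_x^*-Q^*_{xa})\ge0,\qquad C(q)=\sum_{x,a}d_x(q)\,q_{xa}\,c_{xa},$$

$$\tilde L(q)=\ell(q)+\alpha V^*-C(q),\qquad \tilde L^*=\max_q\tilde L(q).$$

**Lemma 4.1.** *Every partial policy satisfies $\alpha V(\sigma_q)=\alpha V^*-C(q)$ and $L(\sigma_q)\ge\tilde L(q)$. Moreover, $\tilde L^*\ge L^*$.*

*Proof.* For any policy $\sigma$, telescoping Bellman's equations gives the performance difference identity [15]

$$\alpha\big(V^*-V(\sigma)\big)=E_\sigma\Big[\sum_t c_{x_ta_t}\Big].\tag{1}$$

The actions of $\pi^*$ have zero cost, so for $\sigma_q$ the right side is $C(q)$. The probability that $\sigma_q$ plays a recorded action sequence is at least the probability that it does so without switching. Hence $\log P(\mathcal D\mid\sigma_q)\ge\ell(q)$. Lastly, a Markov policy $\pi$ is a partial policy that never switches, so $\tilde L(\pi)=L(\pi)$. $\square$

The function $\tilde L$ is exactly the objective of [19] for an MDP with one additional action, never demonstrated, that hands control to $\pi^*$. Algorithm 1 is their alternating maximization applied to that MDP. We call one pass through the layers a *cycle*.

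---

**Algorithm 1** Alternating maximization with a switching action.

1. Compute $V^*_x$, $Q^*_{xa}$ and $\pi^*$.
2. Let $q$ be any partial policy that is positive exactly on the demonstrated pairs.
3. For $k=1,2,\dots$:
   - For $t=0,\dots,H$, maximize $\tilde L$ over layer $t$ of $q$, using (3) below.
   - Set $q^k=q$. The current estimate is $\sigma_{q^k}$.

---

### 4.1 When transitions are deterministic or unknown

In a deterministic MDP, the bit can be drawn once, at the start of the episode.

**Proposition 4.2.** *Suppose the transitions are deterministic and the demonstrations respect them. From any partial policy $q$, one backward pass computes a Markov policy $\pi$ and numbers $Z_x\in[0,1]$ with the following property. The policy that starts at $x$ and follows $\pi$ throughout with probability $Z_x$, and $\pi^*$ throughout otherwise, has log posterior at least $\tilde L(q)$.*

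*Proof.* Let $y(x,a)$ be the successor of $(x,a)$. Put $Z_x=\sum_aq_{xa}Z_{y(x,a)}$, with $Z=1$ beyond layer $H$. When $Z_x>0$, put $\pi_{xa}=q_{xa}Z_{y(x,a)}/Z_x$, and choose $\pi_x$ arbitrarily otherwise.

Given the start, the probability of selecting $\pi$ and producing a given trajectory telescopes to $\prod_tq_{x_ta_t}$. The log likelihood is therefore at least $\ell(q)$. The expected cost in (1) equals the cost that $\sigma_q$ incurs on episodes without a switch, which is at most $C(q)$. $\square$

Section 4.1 of [19] reduces the joint estimation of $\pi$ and $\theta$ to a deterministic MDP. We treat the meaningless actions of that reduction as unavailable. Our results then give a mixture of two Markov models, with weights depending on the initial state, that matches the global optimum over pairs $(\pi,\theta)$ to any desired accuracy.

### 4.2 Optimization procedure

A cycle has three ingredients. Step 1 is done once, and Steps 2 and 3 are done layer by layer.

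#### 4.2.1 Step 1: Find the costs-to-go

Working backward from layer $H$, compute

$$J_{xa}(q)=c_{xa}+\sum_y\theta_{xay}\sum_bq_{yb}J_{yb}(q).$$

This depends only on the layers of $q$ after $x$. By (1), $J_{xa}/\alpha$ is the value lost, relative to $V_x^*$, by playing $a$ and then continuing with $\sigma_q$. It is at most $\Delta$ whenever $x$ is reachable. So for all partial policies $q,q'$,

$$0\le d_x(q')J_{xa}(q)\le\alpha\Delta.\tag{2}$$

#### 4.2.2 Step 2: Find the occupancies

In layer $0$, $d_{(s,0)}=p^0_s$. In later layers, $d_y=\sum_{x,a}d_xq_{xa}\theta_{xay}$, using the entries of $q$ that were just updated.

#### 4.2.3 Step 3: Update the layer

As a function of layer $t$, the objective $\tilde L$ is a constant plus the sum over its nodes of

$$\sum_a\big(K_{xa}\log q_{xa}-d_xJ_{xa}q_{xa}\big).$$

Set $q_{xa}=0$ on undemonstrated pairs. On demonstrated pairs set

$$q_{xa}=\frac{K_{xa}}{\lambda_x+d_xJ_{xa}},\tag{3}$$

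where $\lambda_x$ is the smallest nonnegative number for which these entries are finite and sum to at most one. Then

$$\lambda_x\Big(1-\sum_aq_{xa}\Big)=0,\tag{4}$$

so the KKT conditions of this concave problem hold. Also $\lambda_x\le\sum_aK_{xa}\le m$. By (2), every updated demonstrated entry satisfies

$$\frac1{m+\alpha\Delta}\le q_{xa}\le1.\tag{5}$$

#### 4.2.4 Running time

The initial planning takes $O(|\mathcal S|^2|\mathcal A|H)$ operations. After that, only demonstrated pairs matter. There are at most $n$ of them, and each has at most $\min\{m,|\mathcal S|\}$ successors that occur in the data. A cycle therefore takes $O(n\min\{m,|\mathcal S|\})$ operations, plus one monotone scalar equation for each node in the data. As in [19], we analyze exact updates. Theorem 4.5 gives a guarantee in the bit model.

### 4.3 Analysis

Let $\Lambda=1+\log(m+\alpha\Delta)$.

**Theorem 4.3.** *For every modeling MDP, every data set and every $\alpha>0$, the iterates $q^k$ of Algorithm 1 converge to a global maximizer of $\tilde L$. For every $k\ge1$,*

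$$L(\sigma_{q^k})\ \ge\ \tilde L(q^k)\ \ge\ \tilde L^*-\frac{8nH^2\Lambda^2}{k}\ \ge\ L^*-\frac{8nH^2\Lambda^2}{k}.$$

*Proof.* The outer inequalities are Lemma 4.1. For the middle one, we compare the gain in a cycle with the error that remains after it.

*Expansion over paths.* For a path $\omega=(x_0,a_0,\dots,x_t,a_t)$ with $0\le t\le H$, define

$$\mu_\omega(q)=p^0_{x_0}\Big(\prod_{j<t}\theta_{x_ja_jx_{j+1}}\Big)\Big(\prod_{j\le t}q_{x_ja_j}\Big)c_{x_ta_t}\ \ge 0.$$

Then

$$C(q)=\sum_\omega\mu_\omega(q),\qquad \nu_{xa}(q):=\sum_{\omega\ni(x,a)}\mu_\omega(q)=d_x(q)\,q_{xa}\,J_{xa}(q).$$

In particular, $C$ is nondecreasing in every entry of $q$. So $\tilde L$ has a maximizer $q^\circ$ that is positive exactly on the demonstrated pairs. From now on, sums over pairs run over demonstrated pairs only.

Consider a cycle that takes $q$ to $q^+$. Let $q^{[t]}$ be the partial policy just after layer $t$ is updated, so that $q^{[-1]}=q$ and $q^{[H]}=q^+$. For $x$ in layer $t$, write $\hat\nu_{xa}=\nu_{xa}(q^{[t]})$. The update (3) says that

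$$K_{xa}=\hat\nu_{xa}+\lambda_xq^+_{xa}.\tag{6}$$

Put

$$r_{xa}=\frac{q_{xa}}{q^+_{xa}},\qquad \rho=\frac1n\sum_{x,a}K_{xa}|r_{xa}-1|,\qquad \phi(r)=r-1-\log r.$$

*The gain.* By (6), updating node $x$ increases $\tilde L$ by

$$\sum_a\big[-K_{xa}\log r_{xa}+\hat\nu_{xa}(r_{xa}-1)\big]=\sum_aK_{xa}\phi(r_{xa})+\lambda_x\sum_a(q^+_{xa}-q_{xa}).$$

The last term is nonnegative by (4). Since $\phi(r)\ge\phi(1+|r-1|)$ and $\phi$ is convex,

$$\tilde L(q^+)-\tilde L(q)\ \ge\ \sum_{x,a}K_{xa}\phi(r_{xa})\ \ge\ n\,\phi(1+\rho).\tag{7}$$

A cycle started at $q^\circ$ gains nothing, so by (7) it leaves $q^\circ$ unchanged. Hence $q^\circ$ also satisfies (5).

*The remaining error.* Let $h_{xa}=\log(q^\circ_{xa}/q^+_{xa})$. By (5), $|h_{xa}|\le\Lambda$. The inequality $e^z\ge1+z$ gives

$$C(q^\circ)=\sum_\omega\mu_\omega(q^+)\exp\Big(\sum_{(x,a)\in\omega}h_{xa}\Big)\ge C(q^+)+\sum_{x,a}\nu_{xa}(q^+)h_{xa}.$$

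The same inequality, together with (4), gives

$$\lambda_x\sum_aq^+_{xa}h_{xa}\le\lambda_x\sum_a(q^\circ_{xa}-q^+_{xa})\le0.$$

This step needs $\lambda_x\ge0$, which is what the switching action provides. Combining the last two displays with (6),

$$\tilde L^*-\tilde L(q^+)\le\sum_{x,a}\big(K_{xa}-\nu_{xa}(q^+)\big)h_{xa}\le\Lambda\sum_{x,a}\big|\hat\nu_{xa}-\nu_{xa}(q^+)\big|.\tag{8}$$

A path contains at most one pair from each layer, and $\hat\nu_{xa}\le K_{xa}$ by (6). Therefore

$$\big\|\mu(q^{[j]})-\mu(q^{[j-1]})\big\|_1=\sum_{x\in\text{layer }j}\sum_a\hat\nu_{xa}|1-r_{xa}|\le\sum_{x\in\text{layer }j}\sum_aK_{xa}|1-r_{xa}|.$$

Layer $t$ contributes at most $\|\mu(q^{[t]})-\mu(q^{[H]})\|_1\le n\rho$ to the last sum in (8), and layer $H$ contributes nothing. Thus

$$\tilde L^*-\tilde L(q^+)\le\Lambda Hn\rho.\tag{9}$$

*The rate.* Let $e_k=\tilde L^*-\tilde L(q^k)$, a nonincreasing sequence. Since $c_{xa}\le J_{xa}$, we have $C(q^+)\le\sum_{x,a}\hat\nu_{xa}\le n$. Together with $\tilde L^*\le\alpha V^*$ and (5), this gives

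$$e_1\le-\ell(q^1)+C(q^1)\le n\Lambda.$$

So $e_k/(\Lambda Hn)\le1$ for all $k\ge1$. The function $\phi(1+z)$ is increasing for $z\ge0$, and is at least $z^2/4$ on $[0,1]$. Hence (7) and (9) imply

$$e_{k-1}\ge e_k+e_k^2/B,\qquad B=4nH^2\Lambda^2.$$

We show by induction that $e_k\le2B/k$. This holds for $k=1$. If it failed at some $k\ge2$, then

$$e_{k-1}>\frac{2B}k+\frac{4B}{k^2}\ge\frac{2B}{k-1},$$

contrary to the induction hypothesis.

*Convergence of the sequence.* We use Theorem 2.9 of [4]. It concerns a proper lower semicontinuous function $g$ with the Kurdyka–Łojasiewicz property. It states that a sequence $q^k$ converges if, for some constants $b_1,b_2>0$:

- (a) $g(q^k)+b_1\|q^k-q^{k-1}\|^2\le g(q^{k-1})$;
- (b) some $w^k\in\partial g(q^k)$ has $\|w^k\|\le b_2\|q^k-q^{k-1}\|$;
- (c) along a subsequence, $q^k\to\bar q$ and $g(q^k)\to g(\bar q)$.

In the demonstrated coordinates, let $g=-\tilde L$ on partial policies and $g=+\infty$ elsewhere. This function is definable in the real exponential field, so it has the required property [7].

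Condition (a) follows from (7), because $\phi(q_{xa}/q^+_{xa})\ge\frac12(q_{xa}-q^+_{xa})^2$ for entries in $(0,1]$. By (3) and (4), the vector

$$w^k_{xa}=d_x(q^k)\big(J_{xa}(q^k)-J_{xa}(q^{k-1})\big)$$

lies in $\partial g(q^k)$. Since $J$ is a polynomial map, (b) follows. Condition (c) follows from (5). The limit is a maximizer because $e_k\to0$. $\square$

The dependence on $k$ is tight up to the logarithmic factor.

**Proposition 4.4.** *For every $k\ge1$, there are an instance with $m=H=2$, $\Delta=1$ and $\alpha=3(2k+1)^2$, and an initialization, such that $\tilde L^*-\tilde L(q^k)\ge 2/(9k)$.*

*Proof.* We embed the standard triangular example of slow matrix scaling. Start at $x_1$ or $x_2$ with probabilities $2/3$ and $1/3$. Under every action, $x_1$ moves uniformly to $y_1$ or $y_2$, and $x_2$ moves to $y_2$. One demonstration visits $x_1,y_1$, and the other visits $x_2,y_2$. At each $y_i$, the demonstrated action earns final reward $0$ and another action earns $1$.

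Let $M=2k+1$. Write the demonstrated entries at $x_i$ and $y_i$ as $A_i/M$ and $B_i/M$. Layer $2$ is optimal after one cycle, and from then on $-\tilde L$ is a constant plus

$$\phi(A_1B_1)+\phi(A_2B_2)+A_1B_2.\tag{10}$$

As long as no value exceeds $M$, the updates are

$$A_1=\frac1{B_1+B_2},\quad A_2=\frac1{B_2},\quad B_1=\frac1{A_1},\quad B_2=\frac1{A_1+A_2}.$$

Start with all four values equal to $1$. By induction, after $j$ cycles $B_1/B_2=2j+1$ and $B_2\le1\le B_1$. So no value exceeds $M$ in the first $k$ cycles, and (10) is then at least $A_1B_2=1/M$. At the feasible point $A_1=B_2=1/M$, $A_2=B_1=M$, it equals $1/M^2$. The difference is at least $2/(9k)$. $\square$

### 4.4 When the horizon is infinite or parameters are shared

Suppose the nodes are partitioned into classes, with the same actions available throughout each class. Call a policy or partial policy *tied* if it is the same at all nodes of each class. This covers stationary policies and state aggregation, and singleton classes give the original problem.

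We also allow an infinite horizon, with time-independent transitions and a discount $\gamma<1$. In that case the classes partition the states, $V$ is the discounted value, $\pi^*$ is stationary, and the demonstrations are finite sequences containing $n$ pairs in total.

**Theorem 4.5.** *In either setting, given rational input and $\epsilon>0$, one can compute a tied partial policy $q$ such that $L(\sigma_q)\ge L(\pi)-\epsilon$ for every tied Markov policy $\pi$. The running time is polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* Lemma 4.1 and the path expansion remain valid, with a factor $\gamma^t$ on the cost at time $t$ in the discounted case. So it suffices to maximize $\tilde L$ over tied partial policies to within $\epsilon$. Pool the counts in each class $z$. Set the undemonstrated entries to zero, and write the others as $q_{za}=e^{u_{za}}$. We must minimize

$$f(u)=-\sum_{z,a}K_{za}u_{za}+C(e^u)\quad\text{over}\quad U=\Big\{u:\sum_ae^{u_{za}}\le1\text{ for all }z\Big\}.$$

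The set $U$ is convex. On it, $C(e^u)$ is a convergent nonnegative combination of exponentials of linear functions, so $f$ is convex.

It remains to bound the size of this program. Let $T$ be $H+1$ or $1/(1-\gamma)$, as appropriate. Then $B=2\alpha T\max_s|R(s)|$ bounds $C$ and all costs-to-go. Let $\eta=1/(3|\mathcal A|(1+B))$. When all the variables $q_{za}$ equal $\eta$, we have $C\le|\mathcal A|\eta B\le1$, and hence $f\le F:=\lceil n\log(1/\eta)\rceil+1$. Every term of $f$ is nonnegative, so we may add the constraints $u_{za}\ge-F$. Under these constraints $f\le nF+B$.

The bounded convex body

$$\{(u,v):u\in U,\ u\ge-F,\ f(u)\le v\le nF+B+2\}$$

therefore contains the unit ball centered at $((\log\eta)\mathbf 1,\ nF+B+1)$. The function $f$ can be evaluated by dynamic programming or by solving a linear system, and $\|\nabla f\|_1\le n+BT$ on $U$. So the body has a polynomial-time weak membership oracle.

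Given such an oracle, an inscribed ball and an outer radius, a linear function can be weakly optimized in polynomial time [13, Section 4.3]. We minimize $v$ in this way. We then decrease the coordinates of $u$ slightly to restore exact feasibility, and round $e^u$ down to rationals. By the gradient bound, polynomially many bits suffice. $\square$

### 4.5 Estimation error

With unrestricted memory, a policy could raise its likelihood by memorizing the demonstrations. A switching policy has only one additional parameter per node. The standard likelihood argument [12, 22] shows that it obeys the same error bound as the exact Markov maximizer.

We return to the setting of Section 3, and let $\mathrm{TV}$ denote the total variation distance between trajectory distributions.

**Proposition 4.6.** *Suppose the demonstrations are drawn independently from a Markov mentor $\pi^E$ acting in the modeling MDP. With probability at least $1-\delta$, every $q$ with $\tilde L(q)\ge L^*-\epsilon$ satisfies*

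$$\frac m8\mathrm{TV}(\sigma_q,\pi^E)^2+\alpha\big(V^*-V(\sigma_q)\big)\le\alpha\big(V^*-V(\pi^E)\big)+2\log\frac{\mathcal N}\delta+\epsilon+3,$$

*where $\log\mathcal N=|\mathcal S||\mathcal A|(H+1)\log(1+n|\mathcal A|)$.*

*Proof.* Let $P_q(\tau)$ be the product of the initial, transition and $q$ weights along a full trajectory $\tau$. Round $q$ up to multiples of $1/(n|\mathcal A|)$, obtaining one of at most $\mathcal N$ vectors $\bar q$. Then $P_{\bar q}\ge P_q$, and the total excess is at most $(1+1/n)^{H+1}-1\le2/m$.

Put $D^2=\sum_\tau(\sqrt{P_{\bar q}}-\sqrt{P_{\pi^E}})^2$. For each fixed $\bar q$,

$$E\,e^{(\ell(\bar q)-\ell(\pi^E))/2}=\Big(\sum_\tau\sqrt{P_{\bar q}P_{\pi^E}}\Big)^m\le e^{1-mD^2/2}.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$, every $q$ satisfies

$$\ell(q)-\ell(\pi^E)\le2-mD^2+2\log(\mathcal N/\delta).$$

The trajectory distribution of $\sigma_q$ dominates $P_q$. Hence $\mathrm{TV}\le\sum_\tau(P_{\pi^E}-P_q)_+\le2D+2/m$, and so $m\,\mathrm{TV}^2/8\le mD^2+1$. Combine these bounds with $\ell(q)+\alpha V(\sigma_q)=\tilde L(q)\ge L(\pi^E)-\epsilon$. $\square$

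## 5 Comparison to Markov Policies

### 5.1 What the original algorithm guarantees

We first show that the algorithm of [19] does not need the interior assumption to reach stationarity, and we give it a rate. Let $\mathrm{gap}(\pi)$ be the sum, over nodes $x$, of the largest increase in $L$ obtainable by changing only $\pi_x$. The gap is continuous where $L$ is finite. Since $L$ is concave in each $\pi_x$, the gap vanishes exactly at the stationary (KKT) points.

We break ties so that an undemonstrated action receives probability only if it maximizes the current $Q$-value. The KKT conditions already force this, except at nodes with neither data nor occupancy.

**Theorem 5.1.** *Let $\pi^k$ be the policy after $k$ cycles of the original algorithm, started at any policy with finite $L$. Every limit point of $(\pi^k)$ is stationary. Moreover, $\mathrm{gap}(\pi^k)\le\epsilon$ for some $k=O(H+(\alpha\Delta)^3H^9/\epsilon^2)$.*

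*Proof.* Rescale so that $\Delta=1$, keeping $\alpha\Delta$ fixed. The decisions in layer $H$ and at unreachable nodes do not affect $V$ and are optimal after one cycle, so we ignore them. Write $L_k,d^k,V^k,Q^k$ for the objective, occupancies and value functions of $\pi^k$. Cycle $k$ chooses $\pi^k_x$ to maximize

$$F^k_x(p)=\sum_aK_{xa}\log p_a+\alpha d^k_x\,p\cdot Q^{k-1}_x.$$

Let $y^k_x$ be the demonstrated entries of $\pi^k_x$, and let $\delta_k=\max_x\|y_x^k-y_x^{k-1}\|_1$. By Taylor's theorem and optimality, the gain at $x$ is at least $\frac12\sum_a(y^k_{xa}-y^{k-1}_{xa})^2/p_a^2$ for some intermediate distribution $p$. Cauchy–Schwarz then gives

$$L_k-L_{k-1}\ge\delta_k^2/2.\tag{11}$$

We control the other entries by the error propagation argument of approximate policy iteration [5]. Fix $k\ge H+1$, and let $i=k-H-1$ and $\xi=\delta_{i+1}+\dots+\delta_k$. Let $T_j$ be the Bellman operator of $\pi^j$. Let $T$ be the Bellman optimality operator over distributions whose demonstrated entries equal $y^i$, and let $\bar V$ be its fixed point. These operators are monotone and nonexpansive in the maximum norm, and each reaches its fixed point in $H$ applications.

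At each node, the $Q$-values of a policy span at most $1$. So for $i\le j\le k$, replacing $y^i$ by $y^j$ changes $T$ by at most $\xi$ on any value function. This and the tie rule give

$$V^j\le TV^j+\xi\quad(i\le j\le k),\qquad T_{j+1}V^j\ge TV^j-\xi\quad(i\le j<k).$$

The first inequality implies $V^j\le\bar V+H\xi$. The two together imply $T_{j+1}V^j\ge V^j-2\xi$, and therefore

$$V^{j+1}=T_{j+1}^HV^j\ge T_{j+1}V^j-2(H-1)\xi\ge TV^j-2H\xi.$$

Iterating $H$ times shows that $V^{k-1}$ and $V^k$ are both at least $\bar V-2H^2\xi$. Hence $\|Q^k-Q^{k-1}\|_\infty\le3H^2\xi$.

Since $\pi_x^k$ maximizes $F_x^k$ and $\sum_xd_x^k=H$, we get $\mathrm{gap}(\pi^k)\le6\alpha H^3\xi$. By (11),

$$\mathrm{gap}(\pi^k)^2\le72\alpha^2H^6(H+1)\,(L_k-L_{k-H-1}).$$

The right side tends to zero, which proves the first claim. By optimality for $F^1_x$, the log likelihood of $\pi^1$ at $x$ is within $\alpha d_x^1$ of its maximum. So $L^*-L_1\le\alpha(H+1)$. Summing over disjoint windows of $H+1$ cycles proves the second claim. $\square$

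### 5.2 The original algorithm can miss the optimum

The question of [19] has a negative answer for the unmodified algorithm.

**Proposition 5.2.** *For every $\epsilon\in(0,1)$, there is an instance with $H=2$ on which the original algorithm, started uniformly at random, satisfies $L(\pi^k)\le L^*-(1-\epsilon)\alpha\Delta$ for all $k\ge1$ with probability at least $1-\epsilon$.*

*Proof.* Start at a state $u$ with probability $1-1/\alpha$, and otherwise at a state $v$. Every action at $v$ leads to a *gate*. One action at $u$ leads to the gate, and the others lead to a final reward $\eta\in(0,1)$. At the gate, the action *accept* earns final reward $1$ and the others earn $0$. The only demonstration starts at $v$ and does not accept.

Suppose the gate currently accepts with probability below $\eta$. The update at $u$ then avoids the gate, whose occupancy becomes $1/\alpha$. The gate's new acceptance probability maximizes $\log(1-p)+p$, so it is $0$. This repeats forever, and $L(\pi^k)\le\eta\alpha$. The initial condition holds with probability $1-(1-\eta)^{|\mathcal A|-1}$.

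On the other hand, going to the gate and accepting with probability $1-1/\alpha$ shows that $L^*\ge\alpha-1-\log\alpha$. Take $\eta=\epsilon/2$, and take $\alpha$ and $|\mathcal A|$ large. $\square$

### 5.3 The bit is necessary

Recall that the maximum likelihood policy always attains $L^*-\alpha\Delta$.

**Theorem 5.3.** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to find a Markov policy $\pi$ with $L(\pi)\ge L^*-(1-\epsilon)\alpha\Delta$, even when $H=2$.*

*Proof.* We reduce from Label Cover, using the usual list-decoding argument. An instance consists of a biregular bipartite graph on $U\cup W$, with a map $f_{uw}:\Sigma\to\Sigma'$ on each edge. Labels $a$ at $u$ and $b$ at $w$ satisfy the edge if $f_{uw}(a)=b$. For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a $\delta$ fraction [3, 18].

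Fix a rational $\eta\in(0,\epsilon/8]$ and an integer $M\ge(2/\eta)\log(1/\eta)$. Take $\delta=\eta^2/M$.

*Construction.* With probability $1-\eta$, start at a uniformly random $u\in U$. Otherwise start at a *feeder* state. Layer $1$ contains a sink, and a gate for each $(w,b)\in W\times\Sigma'$.

- At $u$, the action *quit* leads to the sink, and then to final reward $0$. An action $a\in\Sigma$ leads to the gate $(w,f_{uw}(a))$, where $w$ is a uniformly random neighbor of $u$.
- The feeder leads to a uniformly random gate.
- At a gate, *accept* earns final reward $1$ and *quit* earns $0$.

Any other action behaves like *quit*. All other rewards are zero, so $\Delta=1$. The data contain $|W|$ trajectories from each $u$, and $|U|$ trajectories from the feeder through each gate. Every recorded action is *quit*. Set $\alpha=M|U||W|$.

*Satisfiable instances.* Take a labeling that satisfies all edges. Let each $u$ play its label with probability $1-\eta$. For each $w$, let the gate carrying its label accept with probability $1-\eta$. Quit otherwise. The log likelihood is $-2|U||W|\log(1/\eta)\ge-\eta\alpha$, and the value is at least $(1-\eta)^3$. Hence $L^*\ge(1-4\eta)\alpha$.

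*Instances of value at most $\delta$.* Consider a Markov policy $\pi$ with $L(\pi)\ge0$. Let $p_{wb}$ be its acceptance probabilities, and let $S_w=\sum_bp_{wb}$. Since $-\log(1-p)\ge p$,

$$|U|\sum_wS_w\le-\ell(\pi)\le\alpha.$$

So the average of $S_w$ is at most $M$. Call $w$ *heavy* if $S_w>M/\eta$. At most an $\eta$ fraction of $W$ is heavy.

Label the vertices independently at random. Give $u$ the label $a$ with probability at least $\pi_{ua}$. Give each $w$ that is not heavy the label $b$ with probability at least $\eta p_{wb}/M$.

Episodes through the feeder or through a heavy vertex contribute at most $2\eta$ to $V(\pi)$. The expected fraction of satisfied edges is therefore at least $(\eta/M)(V(\pi)-2\eta)$. This is at most $\delta$, so $V(\pi)\le3\eta$. Hence $L^*\le3\eta\alpha$.

In the satisfiable case, a policy meeting the stated guarantee has $L\ge(\epsilon-4\eta)\alpha\ge4\eta\alpha$. Evaluating $L$ approximately on that policy thus distinguishes the two cases. $\square$

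## 6 Summary and Future Work

With one additional action, alternating maximization converges to a global optimum on every instance. The resulting policy uses one bit of memory, and approaches or exceeds the log posterior of every Markov policy at an explicit rate. Without the bit, stationarity can still be reached at a polynomial rate. However, no efficient algorithm improves by a constant factor on the worst-case guarantee of maximum likelihood, unless P = NP.

Three questions remain. First, our benchmark is the best Markov policy, and we do not claim to maximize $L$ over all policies with one bit of memory. Second, the dependence on $H$ in Theorem 4.3 may be improvable. Third, Theorem 4.5 handles state aggregation, but richer function approximation would need a compact representation of the switching probabilities that preserves convexity.
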